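# Maximum Likelihood Estimation for Gaussian Processes with an RBF Kernel and a Nugget: Arbitrary Designs and Exact Asymptotic Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial variance, lengthscale and nugget of a Gaussian process with a radial basis function (RBF) kernel are usually fitted by maximum likelihood. Qaqish, Banerjee and Li recently proved that the maximum likelihood estimator (MLE) is asymptotically normal on a fixed domain when the locations fill a cube at a polynomial rate. They found the variances of the two spatial estimates up to constant factors. We remove the condition on the locations and determine the constants. For every bounded design in every dimension, either neither spatial parameter can be estimated consistently, or the MLE is consistent, asymptotically normal and efficient. The first case occurs exactly when the design concentrates near finitely many points, in a sense we make precise. The normal approximation comes with a Berry–Esseen bound that is uniform over designs. We compute the limiting covariance in closed form for space-filling designs, and in dimension one for every design that permits consistency. No design has smaller asymptotic variances than the space-filling ones.

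## 1 Introduction

Gaussian processes (GPs) are standard models in spatial statistics, computer experiments and machine learning. A common default covariance is the RBF kernel
$$K(x,x')=s\exp\{-\|x-x'\|^2/(2l^2)\},\qquad x,x'\in\mathbb R^p,$$
with spatial variance $s$ and lengthscale $l$. The observations carry independent errors with variance $t$, the nugget, and $\theta=(s,l,t)$ is estimated by maximum likelihood.

The fixed-domain behavior of this estimator was first described by Qaqish, Banerjee and Li (2026), cited below as QBL. Put $b_n=\log n/\log\log n$. If the fill distance of the $n$ locations in some cube is $O(n^{-\kappa})$, their Theorem 3.1 shows that the MLE is asymptotically normal, with rates $b_n^{-p/2}$, $b_n^{-p/2-1}$ and $n^{-1/2}$.

That theorem leaves two questions. The first is *which designs allow likelihood inference*. The coverage condition excludes locations on a curve, a sphere or a fractal, and designs that become dense slowly. The second is *what the limiting covariance is*. QBL bound the normalized Fisher information above and below, but do not show that it converges for any design.

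We answer both questions. For locations $x_1,\dots,x_n$ in a bounded set, the MLE is consistent if and only if
$$V_{n,k}:=\min_{A\subset\mathbb R^p,\ 1\le|A|\le k}\ \sum_{i=1}^n\operatorname{dist}(x_i,A)^k\longrightarrow\infty\qquad\text{for every }k\ge1. \tag{1.1}$$
When (1.1) holds, the MLE is also asymptotically normal and efficient. When it fails, no estimator of $s$ or of $l$ is consistent. For grids, and for random designs with a density bounded below on a cube, we obtain
$$\begin{pmatrix}b_n^{p/2}\log(\hat s_n/s_0)\\ b_n^{p/2+1}\log(\hat l_n/l_0)\end{pmatrix}\Longrightarrow N_2\left(0,\ (p+1)!\begin{pmatrix}2&1\\1&\frac{p+1}{2p}\end{pmatrix}\right). \tag{1.2}$$
This limit does not depend on the domain, the sampling density or the true parameter.

QBL recover the Taylor coefficients of the field from the data, which cannot be done for a general design. We work instead with the matrices that represent multiplication by a coordinate after the data are whitened. They satisfy a commutator inequality for every design, and resolvent estimates turn it into lower bounds on information.

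Section 2 gives the model and related work. Section 3 states the results and outlines the argument. Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Background and related work

### 2.1 Background

A *design* is a list $x_1,\dots,x_n$ of points in a set $\mathcal X\subset\mathbb R^p$. Points may repeat, and the whole list may change with $n$. We observe a centered RBF process at these points with independent $N(0,t)$ errors, so that
$$Y\sim N_n(0,\Sigma_\theta),\qquad \Sigma_\theta=sR(l)+tI,\qquad R(l)_{ik}=\exp\{-\|x_i-x_k\|^2/(2l^2)\}.$$
The log likelihood is $\ell_n=-\frac12\log\det\Sigma_\theta-\frac12Y^\top\Sigma_\theta^{-1}Y$. The fill distance in a cube $Q$ is $h_n(Q)=\sup_{x\in Q}\min_i\|x-x_i\|$.

### 2.2 Related work on RBF parameter inference

The closest work is QBL, and we follow its overall plan. That plan bounds the Hellinger affinity, localizes the MLE as in Ibragimov and Has'minskii (1981), and then expands the likelihood. We also use the power-series features of the kernel and, in an equivalent form, QBL's formula for their lengthscale derivative. Our information and affinity bounds come from a different argument.

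Loh and Lam (2000) studied sieve MLEs on lattices without noise. Xu and Stein (2017) considered deterministic response functions. In that setting, Pramanick and Karvonen (2026) proved lower bounds on the fitted lengthscale for arbitrary distinct points in an interval, again without noise. With noise, distinctness is not enough for consistency: the sequence $x_i=1/i$ violates (1.1).

Castruccio (2026) developed an efficiency theory, with and without measurement error, for spectral densities with power-law tails. It excludes spectral densities that decay faster than every power, and hence the RBF kernel.

Our operator tools are classical. They are resolvent bounds of Carleman type (see Nikolski, 1996), Matsaev's inequality (Gohberg and Krein, 1970), and the usual argument for norms of powers of hyponormal operators (Stampfli, 1962). We prove the versions we need.

## 3 Theory

### 3.1 Problem setup, assumptions, and notations

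**Assumption 1.** The set $\mathcal X$ is bounded and $\Theta=[s_-,s_+]\times[l_-,l_+]\times[t_-,t_+]\subset(0,\infty)^3$. The true value $\theta_0$ lies in a fixed compact set $\Theta_0\subset\operatorname{int}\Theta$.

The MLE $\hat\theta_n$ is any measurable maximizer of $\ell_n$ over $\Theta$. Unless stated otherwise, positive constants $c,C$ depend only on $p,\mathcal X,\Theta,\Theta_0$, and not on $n$ or the design. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

The *effective dimension*, or degrees of freedom of the kriging smoother, is
$$N(\theta)=\operatorname{tr}\{sR(l)\Sigma_\theta^{-1}\},\qquad N_n=N(\theta_0).$$
For $j\in\{s,l,t\}$, let $\sigma_{n,j}^2$ be the $j$th diagonal entry of the inverse Fisher information for $\theta$ at $\theta_0$.

Joint statements use the coordinates $\eta=(\log s,\,l^{-2},\,t)$. Let $\mathcal F_n(\eta)$ be the Fisher information for $\eta$, and let $\mathcal F_n=\mathcal F_n(\eta_0)$. Put
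$$\|v\|_{\mathcal F}^2=v^\top\mathcal F_nv,\qquad \hat h_n=\mathcal F_n^{1/2}(\hat\eta_n-\eta_0),\qquad \Delta_n=\mathcal F_n^{-1/2}\nabla_\eta\ell_n(\eta_0).$$

To define the error of the normal approximation, let $y_i=x_i/l$ and $X_j=\operatorname{diag}(y_{1j},\dots,y_{nj})$. Set
$$T_j=\Sigma_\theta^{-1/2}X_j\Sigma_\theta^{1/2},\qquad M(\theta)=\max\{1,\|T_1\|^2,\dots,\|T_p\|^2\}.$$
With $M=M(\theta_0)$, define
$$|v|_M=|v_1|+M|v_2|+|v_3|,\qquad \epsilon_n=\sup_{v\ne0}|v|_M/\|v\|_{\mathcal F}.$$

### 3.2 MLE asymptotics

The main theorem depends on the design only through the quantities just defined.

**Theorem 3.1 (MLE asymptotics for every design).** Under Assumption 1 there is a constant $N_0$ such that the following hold for every $n$ and every design with $N_n\ge N_0$.

(i) **Fisher information.** The matrix $\mathcal F_n$ is positive definite and $\epsilon_n\le CN_n^{-1/(2p)}\log^3N_n$. Moreover, $N_n\le Cb_n^p$ and
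$$\sigma_{n,s}\le C\frac{\log N_n}{N_n^{1/(2p)}},\qquad \sigma_{n,l}\le C\frac{\log^3N_n}{N_n^{3/(2p)}},\qquad |n\sigma_{n,t}^2-2t_0^2|\le C\frac{N_n^2}{n}.$$

(ii) **Expansion.** With probability at least $1-C\epsilon_n$,
$$\|\hat h_n-\Delta_n\|\le C\epsilon_n\log(1/\epsilon_n).$$

(iii) **Asymptotic normality.** If $\Phi$ is the standard normal distribution function, then
$$\sup_{\|u\|=1}\ \sup_{z\in\mathbb R}\big|\mathbb P(u^\top\hat h_n\le z)-\Phi(z)\big|\le C\epsilon_n\log(1/\epsilon_n).$$

(iv) **Tail bound.** For all $r\ge0$,
$$\mathbb P(\|\hat h_n\|\ge r)\le Ce^{-cr^2}+C\exp\{-c(N_n^{1/(2p)}+r^{2/(p+3)})\}.$$

(v) **Moment convergence.** Along any sequence of designs and true values in $\Theta_0$ with $N_n\to\infty$, the MLE is consistent and
$$\hat h_n\Rightarrow N_3(0,I_3),\qquad (\hat\theta_{n,j}-\theta_{0,j})/\sigma_{n,j}\Rightarrow N(0,1)\quad(j=s,l,t),$$
with convergence of all moments.

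The hypothesis $N_n\to\infty$ cannot be weakened.

**Theorem 3.2 (Characterization of consistency).** Under Assumption 1, the following are equivalent for any sequence of designs.

(a) $N(\theta)\to\infty$ for some, and then every, $\theta\in\Theta$.

(b) Condition (1.1) holds.

(c) The MLE is consistent at every point of $\operatorname{int}\Theta$.

(d) At least one of $s$ and $l$ has an estimator that is consistent at every point of $\operatorname{int}\Theta$.

Next we identify the limit. Define
$$J_p=\frac1{p!}\begin{pmatrix}\frac12&-\frac p{p+1}\\-\frac p{p+1}&\frac{2p}{p+1}\end{pmatrix},\qquad\text{so that}\qquad J_p^{-1}=(p+1)!\begin{pmatrix}2&1\\1&\frac{p+1}{2p}\end{pmatrix}.$$

**Theorem 3.3 (Exact asymptotic covariance).** Under Assumption 1, fix $\theta_0$ and consider either of two cases.

(a) The designs are *space-filling*, meaning that $h_n(Q)\le n^{-1/p+o(1)}$ for some cube $Q$ of positive side length. Put $d_n=b_n$.

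(b) The dimension is $p=1$ and (1.1) holds. Put $d_n=N_n$.

Let $D_n=\operatorname{diag}(d_n^{p/2},d_n^{p/2+1},\sqrt n)$, and let $\mathcal I_n^{\log}$ be the Fisher information for $\log\theta$ at $\theta_0$. Then $N_n\sim d_n^p/p!$,
$$D_n^{-1}\mathcal I_n^{\log}D_n^{-1}\to\operatorname{diag}(J_p,\tfrac12),\qquad D_n(\log\hat\theta_n-\log\theta_0)\Rightarrow N_3\big(0,\operatorname{diag}(J_p^{-1},2)\big),$$
and all moments converge. In particular, the correlation of $\log\hat s_n$ and $\log\hat l_n$ tends to $\sqrt{p/(p+1)}$.

**Remark 3.4 (Polynomial coverage).** Under QBL's coverage condition, their Theorem 3.1(i) and Lemma A.3(a) below give $\epsilon_n=O(b_n^{-p/2})$. The error in Theorem 3.1(iii) is then $O(b_n^{-p/2}\log b_n)$.

Coverage alone does not make the $b_n$-normalized information converge. On $[0,1]$, take $\lfloor n^\kappa\rfloor$ grid points and put all other points at $0$. The repeated point is a rank-one perturbation of the Gram operator in feature space, so it changes $N_n$ by at most one. Hence $N_n\sim\kappa b_n$ by case (a). If $\kappa$ alternates between $1/2$ and $1$, case (b) gives two different limit points.

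### 3.3 Minimax optimality

The MLE attains the local minimax risk, including its constant, for every design that permits consistency.

**Theorem 3.5 (Efficiency and optimal designs).** Under Assumption 1 and (1.1), fix $\theta_0$ and let $\Theta_{n,r}=\{\theta\in\Theta:\|\eta-\eta_0\|_{\mathcal F}\le r\}$.

(i) For $j\in\{s,l,t\}$, with the infimum taken over all estimators,
$$\lim_{r\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\theta_j}\ \sup_{\theta\in\Theta_{n,r}}\frac{\mathbb E_\theta(\tilde\theta_j-\theta_j)^2}{\sigma_{n,j}^2}=1.$$
For the MLE, the supremum tends to $1$ for each fixed $r$.

(ii) We have
$$\liminf_n b_n^p\sigma_{n,s}^2\ge2(p+1)!\,s_0^2,\qquad \liminf_n b_n^{p+2}\sigma_{n,l}^2\ge\frac{p+1}{2p}(p+1)!\,l_0^2.$$
Space-filling designs attain both bounds.

### 3.4 Some useful corollaries

**Corollary 3.6 (Confidence sets).** Under Assumption 1 and (1.1), the coordinatewise normal limits in Theorem 3.1(v) remain valid when $\sigma_{n,j}$ is evaluated at $\hat\theta_n$. Both
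$$(\hat\eta_n-\eta_0)^\top\mathcal F_n(\hat\eta_n)(\hat\eta_n-\eta_0)\qquad\text{and}\qquad 2\{\ell_n(\hat\theta_n)-\ell_n(\theta_0)\}$$
converge in law to $\chi_3^2$.

**Corollary 3.7 (Nested and random locations).** Let the designs be the initial segments of one bounded sequence. Then (1.1) fails if and only if $\sum_{i\ge1}\operatorname{dist}(x_i,A)^k<\infty$ for some finite set $A$ and some $k$.

In particular, (1.1) holds almost surely for independent draws from any law with bounded infinite support. If that law has a density bounded below on a cube, the designs are almost surely space-filling, and (1.2) holds conditionally on them.

For example, the MLE is consistent and asymptotically normal for $x_i=1/\log(i+2)$. For $x_i=i^{-a}$ with any $a>0$, neither $s$ nor $l$ can be estimated consistently.

### 3.5 Proof outline and key ideas

**A commutator inequality.** For every design, $T_j^\top T_j\preceq T_jT_j^\top+I$. This is a one-sided form of the commutation relation for creation operators on Fock space. It forces the powers of $T_j$ to grow quickly when $M$ is large. The spectrum of $T_j$ is bounded, so such growth requires many directions in which signal dominates noise. This ties $M$ to $N_n$.

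**High and low frequencies.** Put $m=M/\log^2M$. A similar argument for $e^{\mathrm i\tau T_j}$ finds about $m$ linear combinations of the data whose mean squared frequency is at least of order $m$. A subdesign supplies about $m$ combinations of much lower frequency. A change in $(s,l)$ cannot preserve the variances of both groups. This gives the information bound and global separation.

**Small curvature.** In the coordinates $\eta$, each further spatial derivative of the covariance applies an entrywise multiplier. In Fisher units this multiplier has norm $O(\epsilon_n)$. The local expansion therefore holds even if the two spatial scores are almost collinear.

**Exact constants.** In feature coordinates, the data determine a positive contraction of trace $N_n$. In both cases of Theorem 3.3, it is close in trace norm to the projection onto degrees at most $d_n$. The information then reduces to moments of the uniform law on a simplex.

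## 4 Discussion and future work

For the isotropic RBF model with a nugget, Wald and likelihood-ratio inference is asymptotically valid whenever consistent estimation is possible. The limit (1.2) is approached very slowly, so standard errors should be computed from the actual information, as in Corollary 3.6.

Two conclusions that QBL prove under coverage are not extended here to all designs. We obtain all polynomial moments, but not exponential ones. Also, for a general design we prove joint normality in the coordinates $\eta$, and only coordinatewise normality in $(s,l,t)$. The bounds in Theorem 3.1(i) are not claimed to be sharp; the exact rate for a given design is $\sigma_{n,j}$. Noncompact parameter sets and anisotropic kernels are left for future work.

## Appendices: Overview

Appendix A fixes notation and states the lemmas. Appendix B deduces the results of Section 3 from them. Appendix C proves the lemmas.

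## A Lemmas

### A.1 Standard facts

Let $\zeta\sim N(0,I)$. For symmetric $A$, put $\mathcal Q(A)=\zeta^\top A\zeta-\operatorname{tr}A$. The moment form of the Hanson–Wright inequality is
$$\|\mathcal Q(A)\|_{L^q}\le C(\sqrt q\,\|A\|_F+q\|A\|),\qquad q\ge1. \tag{A.1}$$
For a ball $U\subset\mathbb R^3$ of fixed radius and smooth $f$, Morrey's inequality gives
$$\sup_U|f|^4\le C\int_U(|f|^4+\|\nabla f\|^4). \tag{A.2}$$
If $\lambda_i$ are the eigenvalues of $\Sigma_{\theta'}^{-1/2}\Sigma_\theta\Sigma_{\theta'}^{-1/2}$, the Bhattacharyya distance is
$$\operatorname{Bh}(\theta,\theta'):=-\log\int\sqrt{dP_\theta\,dP_{\theta'}}=\frac12\sum_i\log\cosh\big(\tfrac12\log\lambda_i\big). \tag{A.3}$$
It is symmetric in $\theta,\theta'$. If $k$ of the $\lambda_i$ are at least $1+x$, where $x\ge0$, it is at least $ck\min(1,x^2)$.

### A.2 Whitened matrices

We omit $\theta$ when it is clear. Let $\rho=\max\{1,\sup_{\mathcal X}\|x\|/l_-\}$. Since $T_j$ is similar to $X_j$, its spectrum lies in $[-\rho,\rho]$. The phrase "$M$ is large" means that $M$ exceeds a suitable constant, and we then write $m=M/\log^2M$.

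The *whitening* of a matrix $A$ is $\Sigma^{-1/2}A\Sigma^{-1/2}$. Let $\omega\sim N(0,I_p)$ and $\chi(\omega)=(e^{\mathrm i\omega\cdot y_i})_{i\le n}$, so that $R=\mathbb E\chi\chi^*$. Let $\Gamma(f)$ be the whitening of $s\,\mathbb E[f(\omega)\chi\chi^*]$, and set
$$B=\Gamma(1)=I-t\Sigma^{-1},\qquad K_j=\Gamma(\omega_j),\qquad H=\Gamma(\|\omega\|^2).$$
Then $0\preceq B\preceq I$, $\operatorname{tr}B=N$ and $H\succeq0$.

Multiplying the $(i,k)$ entry of a matrix by $y_{ij}-y_{kj}$ acts on its whitening as
$$\mathcal D_j(A)=T_jA-AT_j^\top.$$
These maps commute. Their norms are at most $2\sqrt M$ with respect to the operator, Frobenius and trace norms. Put
$$\mathcal L=\sum_j\mathcal D_j^2,\qquad \mathcal A_v=v_1\operatorname{Id}-\tfrac12l^2v_2\mathcal L.$$
In all three norms, $\mathcal A_v$ has norm at most $C(|v_1|+M|v_2|)$. The covariance at $\eta+v$, whitened at $\eta$, is exactly
$$S=e^{\mathcal A_v}B+(t+v_3)\Sigma^{-1}. \tag{A.4}$$

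For $\alpha\in\mathbb N_0^p$, let $\phi_\alpha\in\mathbb R^n$ have entries $e^{-\|y_i\|^2/2}y_i^\alpha/\sqrt{\alpha!}$, and put $w_\alpha=\sqrt s\,\Sigma^{-1/2}\phi_\alpha$. Expanding $e^{y_i\cdot y_k}$ gives
$$R=\sum_\alpha\phi_\alpha\phi_\alpha^\top,\qquad B=\sum_\alpha w_\alpha w_\alpha^\top.$$

### A.3 Auxiliary lemmas

The lemmas hold for every design and do not require $\theta_0$ to be interior.

**Lemma A.1 (Commutation relations).**

(a) $T_j(I-B)$ is symmetric and has norm at most $\rho$.

(b) $K_j=\mathrm i\mathcal D_j(B)=\mathrm i(T_j-T_j^\top)$, $\ H=pB-\mathcal L(B)$, and $K_j^2\preceq H\preceq5pMI$.

(c) $T_j^\top T_j\preceq T_jT_j^\top+I$.

(d) $\|w_\alpha\|^2\le\prod_{j=1}^p\prod_{M<k\le\alpha_j}(M/k)$, where $k$ runs over integers.

**Lemma A.2 (Resolvent bound).** Let $T=A+E$, with $\operatorname{rank}E\le r$ and $\|E\|\le\kappa d$. Let $U\subset\mathbb C$ be open and disjoint from the spectrum of $T$, and suppose $\|(z-A)^{-1}\|\le1/d$ on $U$. Then
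$$g(z)=r\log(1+\kappa)-\log\big|\det\{I-(z-A)^{-1}E\}\big|$$
is nonnegative and harmonic on $U$, and $\|(z-T)^{-1}\|\le e^{g(z)}/d$ there.

These two lemmas relate $M$ to the effective dimension.

**Lemma A.3 (Size of $M$).**

(a) $N\le(2M+2)^p$, and $M\le Cb_n$ for $n\ge16$.

(b) For $\delta\in(0,1)$, let $r_\delta$ count the eigenvalues of $B$ above $1-\delta$. If $M\ge2$, then
$$r_\delta\ge\Big(\frac{1-\delta}{1+\delta}-\frac{C_\delta}{\log M}\Big)M.$$
In particular, $n\ge r_{1/2}\ge M/4$ for large $M$, and $M\le(1+o(1))N$ as $M\to\infty$.

(c) For all $\theta,\theta'\in\Theta$, $M(\theta')\le CM(\theta)^p$. If $l'\le l$, then $M(\theta')\le CM(\theta)$.

The next lemma is the central estimate. It takes the place of QBL's coefficient recovery.

**Lemma A.4 (High and low frequencies).** Let $\theta,\theta'\in\Theta$ with $l'\le l$ and $M(\theta)$ large, and let $m=m(\theta)$.

(a) $H_\theta$ has at least $c_1m$ eigenvalues that are at least $c_1m$.

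(b) For each integer $1\le k\le M(\theta)/4$, there is a $k$-dimensional subspace whose unit vectors satisfy $z^\top B_{\theta'}z\ge c_1$ and $z^\top H_{\theta'}z\le C_1k$.

(c) For $a\in\mathbb R$ and $u\ge0$, at least one of the matrices
$$aB_{\theta'}-u\,l'^{-2}H_{\theta'},\qquad -aB_\theta+u\,l^{-2}H_\theta$$
has at least $cm$ eigenvalues that are at least $c(|a|+mu)$.

In the remaining lemmas, all quantities are evaluated at $\theta_0$.

**Lemma A.5 (Information bounds).** We always have
$$\|v\|_{\mathcal F}^2\le C(Nv_1^2+NM^2v_2^2+nv_3^2).$$
If $M$ is large, then
$$\|v\|_{\mathcal F}^2\asymp\|\mathcal A_vB\|_F^2+nv_3^2\ge c(mv_1^2+m^3v_2^2+nv_3^2),$$
$$n[\mathcal F_n^{-1}]_{33}=2t_0^2+O(N^2/n),\qquad cN^{-1/2}\le\epsilon_n\le CM^{-1/2}\log^3M.$$

Regard $S$ in (A.4) as a function of $h=\mathcal F_n^{1/2}v$. Write $\partial_a=\partial/\partial h_a$ and $G_a=S^{-1}(\partial_aS)S^{-1}$. The Fisher information for $h$ is $\mathcal G(h)=[\frac12\operatorname{tr}(G_a\partial_bS)]_{ab}$, and $\mathcal G(0)=I_3$.

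**Lemma A.6 (Local bounds).** There is $c_0>0$ such that, if $M$ is large and $|v|_M\le c_0$, then
$$\|S-I\|\le\tfrac12,\qquad \Big\|S-I-\sum_ah_a\partial_aS(0)\Big\|_F\le C|v|_M\|h\|\le\tfrac12\|h\|.$$
For $k=0,1,2$, the $k$th derivatives of $\partial_aS$ and of $G_a$ have Frobenius norm at most $C\epsilon_n^k$ and operator norm at most $C\epsilon_n^{k+1}$. Moreover, $\|\mathcal G(h)\|\le C$ and $\|\mathcal G(h)-I_3\|\le C\epsilon_n\|h\|$.

**Lemma A.7 (Affinity separation).** Let $M$ be large, and let $\theta_1\in\Theta$ correspond to $\eta_0+v$. Then
$$\operatorname{Bh}(\theta_0,\theta_1)\ge\begin{cases}c\|h\|^2,&|v|_M\le c_0,\\ c(\sqrt M+\|h\|^{2/(p+3)})-C,&|v|_M>c_0.\end{cases}$$

**Lemma A.8 (Limit of the information).** Suppose that $d_n\to\infty$, that $\liminf p!\,N_n/d_n^p\ge1$, and that
$$\sum_{|\alpha|>(1+\delta)d_n}|\alpha|\,\|w_\alpha\|^2\to0\qquad\text{for every }\delta>0. \tag{A.5}$$
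Then $N_n\sim d_n^p/p!$. The information block for $(\log s,\log l)$, multiplied on both sides by $\operatorname{diag}(d_n^{-p/2},d_n^{-p/2-1})$, converges to $J_p$.

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

By Lemma A.3(a), $M\ge cN_n^{1/p}$, so $M$ is large once $N_0$ is. Write $\epsilon=\epsilon_n$, and let $\ell(h)$ be the log likelihood in the coordinate $h$.

**Part (i).** This follows from Lemmas A.3(a) and A.5. The map $\theta\mapsto\eta$ acts coordinatewise, with derivatives bounded away from zero and infinity in modulus.

**Part (iv).** Apply the lemmas to a fixed rectangle $\Theta'\subset(0,\infty)^3$ whose interior contains $\Theta$. Let $U$ and $U'$ be the images of $\Theta$ and $\Theta'$ in the coordinate $h$. Since $\epsilon$ is small, $U'$ contains the unit ball around each point of $U$.

Put $\xi(h)=\exp\{(\ell(h)-\ell(0))/8\}$. Then $\mathbb E\xi^4=e^{-\operatorname{Bh}}$, and $\xi^8$ is the likelihood ratio. Under its own parameter, each coordinate of the score is a centered Gaussian quadratic form. Hölder's inequality and (A.1) therefore give
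$$\mathbb E\|\nabla\xi\|^4\le(\mathbb E\xi^4)^{1/2}\big(\mathbb E\,\xi^8\|\nabla\ell\|^{16}\big)^{1/4}\le Ce^{-\operatorname{Bh}/2}\|\mathcal G(h)\|^2.$$
If $|v|_M\le c_0$, then $\|\mathcal G(h)\|\le C$. Everywhere on $U'$, Lemmas A.3 and A.5 give $\|\mathcal G(h)\|\le CM^{p(p+2)}$. The factor $e^{-c\sqrt M}$ from Lemma A.7 absorbs this power of $M$, so
$$\mathbb E(\xi^4+\|\nabla\xi\|^4)\le Ce^{-c\|h\|^2}+C\exp\{-c(\sqrt M+\|h\|^{2/(p+3)})\},\qquad h\in U'.$$
Since $\xi(\hat h_n)\ge1$, (A.2) yields
$$\mathbb P(\|\hat h_n\|\ge r)\le\mathbb E\sup_{h\in U,\ \|h\|\ge r}\xi^4\le C\int_{h\in U',\ \|h\|\ge r-1}\mathbb E(\xi^4+\|\nabla\xi\|^4)\,dh.$$
Integration proves (iv).

**Part (ii).** With $\zeta=\Sigma_{\theta_0}^{-1/2}Y$, the score is
$$\partial_a\ell(h)=\tfrac12\mathcal Q(G_a(h))-\tfrac12\operatorname{tr}\{G_a(h)(S(h)-I)\}.$$
Lemma A.6 applies on $\|h\|\le c_0/\epsilon$. There, $\frac12\operatorname{tr}\{G_a(S-I)\}=h_a+O(\epsilon\|h\|^2)$. Hence
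$$\|\nabla\ell(h)-\Delta_n+h\|\le C\epsilon\|h\|(\|h\|+\Xi), \tag{B.1}$$
where
$$\Xi=\epsilon^{-1}\max_{a,b}\sup_{\|h\|\le c_0/\epsilon}|\mathcal Q(\partial_bG_a(h))|.$$
In the variable $\epsilon h$, the matrices $\epsilon^{-1}\partial_bG_a$ and their first derivatives have Frobenius norm $O(1)$ and operator norm $O(\epsilon)$. By (A.1), (A.2) and Minkowski's inequality, $\|\Xi\|_{L^q}\le C(\sqrt q+\epsilon q)$ for $q\ge4$. Taking $q=\log(1/\epsilon)$ shows that $\Xi\le C\sqrt{\log(1/\epsilon)}$ with probability at least $1-\epsilon$.

By (iv) and $\epsilon\ge cN_n^{-1/2}$, also $\|\hat h_n\|\le C\sqrt{\log(1/\epsilon)}$ with probability at least $1-C\epsilon$. On this event $\|\hat\eta_n-\eta_0\|\le\epsilon\|\hat h_n\|$ is small. The maximizer is thus interior, and $\nabla\ell(\hat h_n)=0$. Now (B.1) gives (ii).

**Part (iii).** For a unit vector $u$, the variable $u^\top\Delta_n$ has the law of $\frac12\sum_i\lambda_i(\zeta_i^2-1)$, with $\sum\lambda_i^2=2$ and $\max|\lambda_i|\le C\epsilon$. The Berry–Esseen theorem bounds its Kolmogorov distance from $N(0,1)$ by $C\sum|\lambda_i|^3\le C\epsilon$. Combine this with (ii).

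**Part (v).** Part (iii) and the Cramér–Wold device give the joint limit. Part (iv) gives uniform integrability of all powers. For each $j$, Taylor's theorem gives a deterministic unit vector $u_j$ with
$$(\hat\theta_{n,j}-\theta_{0,j})/\sigma_{n,j}=u_j^\top\hat h_n+O(\epsilon\|\hat h_n\|^2). \tag{B.2}$$
The coordinatewise claims follow. Consistency holds because $\sigma_{n,j}\to0$. ∎

### B.2 Proof of Theorem 3.2

By Lemma A.3, if $N(\theta)$ is bounded along a subsequence for one $\theta$, then $M$ and $N$ are bounded along it uniformly on $\Theta$. So (a) does not depend on $\theta$. Theorem 3.1 gives (a)⇒(c), and (c)⇒(d) is trivial. In the remaining implications, constants may depend on the bound assumed along the subsequence.

**(d)⇒(a).** Suppose $N_n$ is bounded along a subsequence. By Lemma A.5, the information for $s$ and for $l$ is bounded on $\Theta$ along it. The total variation distance between the ends of a path is at most half the integral of the square root of the information. Changing $s$ alone, or $l$ alone, by a small fixed amount therefore changes the law by at most $1/2$ in total variation. An estimator consistent at both points would force this distance to tend to one.

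**(a)⇒(b).** Suppose $V_{n,k}\le C$ along a subsequence, with minimizing set $A$. Expand each entry of $\chi(\omega)$ to degree $k-1$ around the point of $A/l$ nearest to $y_i$. The resulting vector lies in a space $E$ of piecewise polynomials. This space does not depend on $\omega$, and $\dim E\le k\binom{k-1+p}{p}$. The $i$th remainder is at most $C\|\omega\|^k\operatorname{dist}(x_i,A)^k$. Use $B\preceq I$ on $E$ and $B\preceq(s/t)R$ on $E^\perp$ to obtain
$$N\le\dim E+C\sum_i\operatorname{dist}(x_i,A)^{2k}\le\dim E+CV_{n,k}^2.$$
Thus (a) fails.

**(b)⇒(a).** Suppose $N_n$ is bounded along a subsequence. Then $R$ has at most $d$ eigenvalues in $[1,\infty)$, for some fixed $d\ge1$.

Fix a coordinate $j$. Since $\sum_{a=0}^d\phi_{ae_j}\phi_{ae_j}^\top\preceq R$, some unit vector $(\gamma_0,\dots,\gamma_d)$ satisfies $\|\sum_a\gamma_a\phi_{ae_j}\|\le1$. The polynomial $f(y)=\sum_a\gamma_ay^a/\sqrt{a!}$ then has $\sum_if(y_{ij})^2\le e^{\rho^2}$.

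Factor $f(y)=\beta\prod_r(y-z_r)$. Every coefficient of $f$ is at most $|\beta|\prod_r(1+|z_r|)$ in modulus, so this product is at least $c$. Let $A_j$ consist of $0$ and the real parts of the roots. For real $|y|\le\rho$,
$$\frac{|y-z_r|}{1+|z_r|}\ge\frac{|y-z_r|}{1+\rho+|y-z_r|}\ge\frac{\operatorname{dist}(y,A_j)}{1+2\rho}.$$
The last ratio is at most one, so $|f(y)|\ge c\operatorname{dist}(y,A_j)^d$.

Consequently $A=l(A_1\times\dots\times A_p)$ satisfies $\sum_i\operatorname{dist}(x_i,A)^{2d}\le C$. So $V_{n,k}$ is bounded along the subsequence for $k=\max\{2d,(d+1)^p\}$. ∎

### B.3 Proof of Theorem 3.3

We first verify the hypotheses of Lemma A.8.

**Case (a).** The multinomial theorem gives $\sum_{|\alpha|=k}\|w_\alpha\|^2\le Cn\rho^{2k}/k!$. If $k\sim ab_n$, then $k!=n^{a+o(1)}$. This proves (A.5).

Fix $\delta\in(0,1)$, and put $k=\lfloor(1-\delta)b_n\rfloor$ and $q=\binom{k+p}{p}$. For a unit vector $(\gamma_\alpha)_{|\alpha|\le k}$, let
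$$f(y)=\sum_\alpha\gamma_\alpha y^\alpha/\sqrt{\alpha!},\qquad f_*=\sup_{Q/l_0}|f|.$$
Some coefficient of $f$ has modulus at least $(q\,k!)^{-1/2}$. Bernstein's growth inequality, applied in each variable, bounds $f$ by $C^kf_*$ on the unit polydisc, with $C$ depending on $Q$. By Cauchy's estimate, $f_*^2\ge C^{-2k}/(q\,k!)$.

Markov's inequality gives $\|\nabla f\|\le Ck^2f_*$ on $Q/l_0$. Hence $|f|\ge f_*/2$ on a subcube of side $ck^{-2}$. This subcube contains at least $c\{k^2h_n(Q)\}^{-p}\ge n^{1-o(1)}$ of the $y_i$. Uniformly in $\gamma$, therefore,
$$\Big\|\sum_\alpha\gamma_\alpha\phi_\alpha\Big\|^2\ge n^{\delta-o(1)}.$$
So the $q$th largest eigenvalue of $R$ tends to infinity, and $N_n\ge(1-o(1))q$. Let $\delta\downarrow0$.

**Case (b).** The condition on $N_n$ is trivial. By Theorem 3.2 and Lemma A.3, $N_n\to\infty$ and $M\le(1+o(1))N_n$. By Lemma A.1(d), $\|w_k\|^2$ is bounded by a sequence that decays geometrically from one beyond $k=(1+\delta/2)N_n$, with ratio bounded away from one. This proves (A.5).

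**Conclusion.** Lemma A.8 gives the limit of the spatial block. The nugget entry and the vanishing cross terms follow from (C.4) below.

Let $G$ be the diagonal derivative of $\eta\mapsto\log\theta$ at $\eta_0$, and put $E_n=D_nG\mathcal F_n^{-1/2}$. Then $E_nE_n^\top\to\operatorname{diag}(J_p^{-1},2)$. As in (B.2),
$$D_n(\log\hat\theta_n-\log\theta_0)=E_n\hat h_n+O(\epsilon_n\|\hat h_n\|^2).$$
Apply Theorem 3.1(v) along subsequences on which $E_n$ converges. ∎

### B.4 Proof of Theorem 3.5

**Part (i).** By Lemma A.6, the standard errors at $\theta\in\Theta_{n,r}$ are uniformly equivalent to those at $\theta_0$. Theorem 3.1(v), applied with $\Theta_0$ a compact neighborhood of $\theta_0$, proves the claim for the MLE.

For the lower bound, restrict to $h=zu_j$ with $|z|\le r$, where $u_j$ is as in (B.2). Let $\psi(z)=(\theta_j-\theta_{0,j})/\sigma_{n,j}$. Both $\psi'(z)$ and the information $i_n(z)$ for $z$ tend to one uniformly. Take the prior density $\varpi(z)=r^{-1}\cos^2\{\pi z/(2r)\}$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk of any estimator of $\psi$ is at least
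$$\frac{(\int\psi'\varpi)^2}{\int i_n\varpi+\pi^2/r^2}\longrightarrow\frac1{1+\pi^2/r^2}.$$
Let $r\to\infty$.

**Part (ii).** Add $n$ points forming a space-filling design, enlarging $\mathcal X$ if necessary. Extra observations cannot decrease the Fisher information, so they cannot increase $\sigma_{n,j}$. Apply Theorem 3.3(a) to the enlarged design, and use $b_{2n}\sim b_n$. ∎

### B.5 Proofs of the corollaries

**Corollary 3.6.** Lemma A.6 gives $\mathcal G(\hat h_n)\to I_3$ in probability, which proves the plug-in statements. Integrating (B.1) gives $2\{\ell(\hat h_n)-\ell(0)\}=\|\Delta_n\|^2+o_{\mathbb P}(1)$. ∎

**Corollary 3.7.** A convergent series bounds $V_{n,\max(k,|A|)}$. Conversely, $V_{n,k}$ is nondecreasing in $n$, so it is bounded if it does not diverge. Choose minimizing sets in a closed ball containing $\mathcal X$, pass to a convergent subsequence, and apply Fatou's lemma.

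If the series converges, every limit point of the sequence lies in $A$. For independent draws, almost surely every point of the support is a limit point.

Finally, suppose the density is bounded below on $Q$. Partition $Q$ into congruent cubes of volume of order $n^{-1}\log^2n$. The probability that some cube is empty is at most $ne^{-c\log^2n}$. The Borel–Cantelli lemma gives $h_n(Q)\le n^{-1/p+o(1)}$ almost surely. ∎

## C Proofs of the lemmas in Appendix A

### C.1 Proof of Lemma A.1

Part (a) follows from $T_j(I-B)=t\Sigma^{-1/2}X_j\Sigma^{-1/2}$ and $\Sigma\succeq tI$. It implies $\mathcal D_j(B)=\mathcal D_j(I)=T_j-T_j^\top$.

Differentiating the Gaussian characteristic function gives $\Gamma(\omega_j)=\mathrm i\mathcal D_j(B)$ and $\Gamma(\omega_j^2)=B-\mathcal D_j^2(B)$. Summing over $j$ gives the formula for $H$, and $\|H\|\le p+4pM$. By the Cauchy–Schwarz inequality,
$$|z^*K_jz'|^2\le(z^*Bz)\,\{z'^*\Gamma(\omega_j^2)z'\}.$$
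Hence $K_j^2\preceq\Gamma(\omega_j^2)\preceq H$, which completes (b).

With $T=T_j$, the inequality $K_j^2\preceq\Gamma(\omega_j^2)$ reads
$$TT^\top+T^\top T-T^2-(T^\top)^2\preceq B+2TT^\top-T^2-(T^\top)^2.$$
This gives (c).

For (d), note that $\|w_\alpha\|\le1$ and $w_{\alpha+e_j}=T_jw_\alpha/\sqrt{\alpha_j+1}$. Iterate from the index with entries $\min(\alpha_j,\lfloor M\rfloor)$. ∎

### C.2 Proof of Lemma A.2

The matrix $G=I-(z-A)^{-1}E=(z-A)^{-1}(z-T)$ is holomorphic and invertible on $U$, so $g$ is harmonic. It acts as the identity on $\ker E$. Thus at most $r$ of its singular values exceed one, and none exceeds $1+\kappa$.

The product of all singular values is $|\det G|$. The product of all but the smallest is $|\det G|\,\|G^{-1}\|$. Both products are at most $(1+\kappa)^r$. Hence $g\ge0$ and $\|G^{-1}\|\le e^g$. Finally, $(z-T)^{-1}=G^{-1}(z-A)^{-1}$. ∎

### C.3 Proof of Lemma A.3

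**Part (a).** Sum Lemma A.1(d) over $\alpha$. In each coordinate, at most $2M+1$ indices satisfy $\alpha_j\le2M$, and later terms decrease by a factor of at least two. Hence $N\le(2M+2)^p$.

Suppose $M>1$, and choose $T=T_j$ with $\|T\|^2=M$. Take a unit vector $z$ with $\|T^\top z\|^2=M$, and put $a_k=\|(T^\top)^kz\|^2$. By Lemma A.1(c),
$$a_{k+1}^2=\langle(T^\top)^kz,\,T(T^\top)^{k+1}z\rangle^2\le a_k(a_{k+2}+a_{k+1}).$$
By induction, $a_{k+1}/a_k\ge M-k$ for $k<M$. Therefore
$$\|T^k\|^2\ge k!\qquad\text{for }k=\lfloor M\rfloor. \tag{C.1}$$
On the other hand, $T^k=\Sigma^{-1/2}X_j^k\Sigma^{1/2}$ gives $\|T^k\|^2\le Cn\rho^{2k}$. Stirling's formula yields $M\le Cb_n$.

**Part (b).** Let $\Pi$ be the spectral projection of $B$ for $(1-\delta,1]$, and put $d=\rho/\delta\ge1$. By Lemma A.1(a), $\|T(I-\Pi)\|\le d$. Apply Lemma A.2 with
$$A=T(I-\Pi),\qquad E=T\Pi,\qquad r=r_\delta,\qquad \kappa=\sqrt M,\qquad U=\{|z|>2d\}.$$
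The function $g$ extends harmonically to infinity, where it equals $r_\delta\log(1+\sqrt M)$. Harnack's inequality in the variable $2d/z$ gives $g\le\frac{1+\delta}{1-\delta}g(\infty)$ on the circle $|z|=2d/\delta$. Represent $T^k$ by Cauchy's formula on this circle and use (C.1):
$$\tfrac12\log k!\le(k+1)\log(2d/\delta)+\frac{1+\delta}{1-\delta}\,r_\delta\log(1+\sqrt M).$$
Since $\log k!=M\log M+O(M)$, the bound on $r_\delta$ follows. For the last assertion, use $N\ge(1-\delta)r_\delta$ with $\delta$ arbitrarily small.

**Part (c).** Let $\tilde X_j=lX_j$, which does not depend on $\theta$. Then $l^2\|T_j\|^2$ is the least $\lambda$ for which $\tilde X_j\Sigma\tilde X_j\preceq\lambda\Sigma$.

For $l'<l$, the matrix $\Sigma_{(s,l',t)}$ is the entrywise product of $\Sigma_{(s,l,t)}$ with an RBF correlation matrix. By the Schur product theorem, the same $\lambda$ works at $l'$. Changing $(s,t)$ within $\Theta$ changes $\Sigma$ by bounded factors in the Loewner order. Hence $M(\theta')\le CM(\theta)$ whenever $l'\le l$.

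Comparison of spectral densities also gives
$$R(l)\preceq(l/l')^pR(l'),\qquad l'\le l. \tag{C.2}$$
Since $N\asymp\sum_i\min\{1,\lambda_i(R)\}$, this implies $N(\theta)\le CN(\theta')$. By (a) and (b),
$$M(\theta)\le C\{1+N(\theta)\}\le CM(\theta')^p.$$
The two bounds together cover every pair of parameters. ∎

### C.4 Proof of Lemma A.4

Work at $\theta$. Choose $T=T_j$ with $\|T\|^2=M$, and put $K=K_j$ and $\mu=\|K\|\le2\sqrt M$. Then $T=\frac12(T+T^\top)-\frac{\mathrm i}2K$.

**The norm of $K$.** We prove a form of Matsaev's inequality by M. Riesz's argument for conjugate functions. In a Schur basis, $T$ is a real diagonal matrix of norm at most $\rho$ plus a strictly triangular matrix $V$. Write $V=V_1+\mathrm iV_2$ with $V_1,V_2$ Hermitian. Then $V_2$ is unitarily equivalent to $-K/2$.

Let $q\ge2$ be even, and let $\|\cdot\|_q$ be the Schatten norm. Expanding $\operatorname{tr}V^q=0$ and using Hölder's inequality gives
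$$2\|V_1\|_q^q\le(\|V_1\|_q+\|V_2\|_q)^q.$$
Thus $\|V_1\|_q\le q\|V_2\|_q/\log2$, and so $\sqrt M\le\rho+q\|K\|_q$.

By Lemma A.1(b), $\|K\|_F^2\le4MN\le CM^{p+1}$. Hence $\|K\|_q\le\max(\mu,1)(CM^{p+1})^{1/q}$. Taking $q=2\lceil\log M\rceil$ gives, for large $M$,
$$\mu^2\ge cM/\log^2M=cm. \tag{C.3}$$

**Part (a).** Let $d=\mu/16$, which is at least one for large $M$. Write $K=K'+K''$, where $K''$ is the spectral part with eigenvalues of modulus above $2d$. Let $r=\operatorname{rank}K''$, and put
$$A=\tfrac12(T+T^\top)-\tfrac{\mathrm i}2K',\qquad E=-\tfrac{\mathrm i}2K''.$$
The numerical range of $A$ lies in $|\operatorname{Im}z|\le d$, and $\|E\|\le8d$. So Lemma A.2 applies on $|\operatorname{Im}z|>2d$ with $\kappa=8$.

On $|\operatorname{Im}z|=18d$, the matrix $(z-A)^{-1}E$ has rank at most $r$ and norm below $1/2$. Hence $g\le r\log18$ there. Harnack's inequality in each half-plane gives $g\le16r\log18\le47r$ on $|\operatorname{Im}z|=3d$.

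Apply Cauchy's formula on the boundary of the rectangle $|\operatorname{Re}z|\le2\sqrt M$, $|\operatorname{Im}z|\le3d$. On its vertical sides the resolvent has norm at most $M^{-1/2}$. For $\tau>0$ we get
$$\|e^{\mathrm i\tau T}\|^2\le4M\exp(94r+6d\tau).$$

For a lower bound, note that $e^{\mathrm i\tau X_j}\chi(\omega)=\chi(\omega+\tau e_j)$. Therefore
$$e^{\mathrm i\tau T}(e^{\mathrm i\tau T})^*=\Gamma(e^{\tau\omega_j-\tau^2/2})+I-B.$$
The Hermitian matrix $K$ is purely imaginary, so its spectrum is symmetric. Thus some unit vector $z$ has $z^*Kz=\mu$. The functional $f\mapsto z^*\Gamma(f)z$ is a positive measure of mass $z^*Bz\le1$. Jensen's inequality, with the remaining mass placed at exponent zero, gives
$$\|e^{\mathrm i\tau T}\|^2\ge\exp(\tau\mu-\tau^2/2).$$

Comparing the two bounds at $\tau=\mu/2$ yields $3\mu^2/16\le\log(4M)+94r$. By (C.3), $r\ge cm$. Since $H\succeq K^2$, at least $r$ eigenvalues of $H$ exceed $\mu^2/64\ge cm$.

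**Part (b).** Let $\lambda_*=(l_-/l_+)^pt_-/s_+$. Let $\nu_i$ count the eigenvalues above $\lambda_*$ of the leading $i\times i$ block of $R(l')$, with $\nu_0=0$.

By Lemma A.3(b), at least $M/4$ eigenvalues of $R(l)$ exceed $t/s$. So (C.2) gives $\nu_n\ge M/4$. By interlacing, $\nu_i$ increases in steps of at most one. Choose $i$ with $\nu_i=k$.

Consider the subdesign $x_1,\dots,x_i$ at $\theta'$. Since $t'/s'\ge\lambda_*$, it has $r_{1/2}\le k$. Lemmas A.3(b) and A.1(b) show that its matrix $H$ has norm at most $Ck$.

Take the span of the $k$ eigenvectors counted by $\nu_i$, extended by zeros to $\mathbb R^n$. Before whitening, each matrix of the subdesign is the leading block of the corresponding full matrix. Every $x$ in this span therefore satisfies
$$s'x^\top R(l')x\ge c\,x^\top\Sigma_{\theta'}x,\qquad x^\top\Sigma_{\theta'}^{1/2}H_{\theta'}\Sigma_{\theta'}^{1/2}x\le Ck\,x^\top\Sigma_{\theta'}x.$$
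The image of the span under $\Sigma_{\theta'}^{1/2}$ is the required subspace.

**Part (c).** Put $a_0=c_1mu/(2l_+^2)$ and $k=\lfloor c_2m\rfloor$. Choose the constant $c_2\le1/4$ so small that $C_1ku/l_-^2\le c_1a_0/2$.

- If $|a|\le a_0$, the second matrix is at least $a_0$ on the subspace from (a).
- If $a<-a_0$, the second matrix is at least $c_1|a|$ on the subspace from (b), applied with $\theta'=\theta$.
- If $a>a_0$, the first matrix is at least $c_1a/2$ on the subspace from (b).

In each case the min–max principle gives the claim. ∎

### C.5 Proof of Lemma A.5

By (A.4), $\|v\|_{\mathcal F}^2=\frac12\|\mathcal A_vB+v_3\Sigma^{-1}\|_F^2$. The upper bound follows from $\|B\|_F^2\le N$.

By Lemma A.1(b),
$$\mathcal A_vB=(v_1-pl_0^2v_2/2)B+(l_0^2v_2/2)H.$$
Lemma A.4(c) with $\theta'=\theta=\theta_0$ gives
$$\|\mathcal A_vB\|_F\ge c\sqrt m\,(|v_1|+m|v_2|)\ge c(|v_1|+M|v_2|).$$
The trace norm of $\mathcal A_vB$ is at most $C(|v_1|+M|v_2|)N$. Since $\Sigma^{-1}=(I-B)/t_0$, it follows that
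$$|\operatorname{tr}(\Sigma^{-1}\mathcal A_vB)|\le CN\|\mathcal A_vB\|_F,\qquad \|\Sigma^{-1}\|_F^2=t_0^{-2}\{n+O(N)\}. \tag{C.4}$$
Thus the squared cosine between $\Sigma^{-1}$ and the plane $\{\mathcal A_vB\}$ is $O(N^2/n)$. This is small, because $N\le Cb_n^p$ and $n\ge M/4$. The two-sided estimate and the formula for $[\mathcal F_n^{-1}]_{33}$ follow.

Finally,
$$\epsilon_n\le C(m^{-1/2}+Mm^{-3/2}+n^{-1/2})\le CM^{-1/2}\log^3M.$$
Taking $v=(1,0,0)$ gives the lower bound on $\epsilon_n$. ∎

### C.6 Proof of Lemma A.6

For $|v|_M\le1$, (A.4) gives $\|S-I\|\le C|v|_M$. The nonlinear part of $S$ is
$$\sum_{k\ge2}\mathcal A_v^{k-1}(\mathcal A_vB)/k!.$$
By Lemma A.5 its Frobenius norm is at most $C|v|_M\|h\|$. A small $c_0$ gives the first two claims.

The vector $u^a=\mathcal F_n^{-1/2}e_a$ has $\|u^a\|_{\mathcal F}=1$ and $|u^a|_M\le\epsilon_n$. Since the maps $\mathcal A_v$ commute,
$$\partial_aS=e^{\mathcal A_v}\mathcal A_{u^a}B+u^a_3\Sigma^{-1}.$$
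This has operator norm $O(\epsilon_n)$ and, by Lemma A.5, Frobenius norm $O(1)$. Each further derivative removes the second term and applies some $\mathcal A_{u^b}$ to the first. That costs a factor $C\epsilon_n$ in both norms.

The bounds for $G_a$ follow from the product rule, $\|S^{-1}\|\le2$ and $\|EE'\|_F\le\|E\|\,\|E'\|_F$. Consequently $\mathcal G=O(1)$ and $\nabla\mathcal G=O(\epsilon_n)$ on the convex set $|v|_M\le c_0$. ∎

### C.7 Proof of Lemma A.7

If $|v|_M\le c_0$, then (A.3) and Lemma A.6 give $\operatorname{Bh}\ge c\|S-I\|_F^2\ge c\|h\|^2$. Otherwise, label the two parameters $\theta,\theta'$ so that $l'\le l$. By Lemma A.3(c), $M(\theta)\ge cM$, so $M(\theta)$ is large. Put $\bar m=m(\theta)\ge cm$.

**The nugget.** Suppose $t\ge t'$; the other case is symmetric. Then
$$\Sigma_{\theta'}^{-1/2}\Sigma_\theta\Sigma_{\theta'}^{-1/2}\succeq(t/t')(I-B_{\theta'}).$$
At least $n/2$ eigenvalues of $B_{\theta'}$ are at most $2N(\theta')/n$. By (A.3) and $N(\theta')^2\le Cn$,
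$$\operatorname{Bh}\ge cn\{|v_3|-CN(\theta')/n\}_+^2\ge cnv_3^2-C. \tag{C.5}$$

**The spatial parameters.** At frequency $\xi$, the ratio of the spectral densities under $\theta$ and $\theta'$ is $\exp(a-u\|\xi\|^2)$, where
$$a=\log\frac{sl^p}{s'l'^p},\qquad u=\frac{l^2-l'^2}2\ge0.$$
Apply $e^x\ge1+x$ to this ratio and to its reciprocal:
$$\Sigma_{\theta'}^{-1/2}\Sigma_\theta\Sigma_{\theta'}^{-1/2}\succeq(1-|v_3|/t_-)I+aB_{\theta'}-u\,l'^{-2}H_{\theta'},$$
$$\Sigma_\theta^{-1/2}\Sigma_{\theta'}\Sigma_\theta^{-1/2}\succeq(1-|v_3|/t_-)I-aB_\theta+u\,l^{-2}H_\theta.$$
Let $\Lambda=\min(1,|a|+\bar mu)$. If $|v_3|\le c_3\Lambda$ for a small constant $c_3$, then Lemma A.4(c) and (A.3) give $\operatorname{Bh}\ge c\bar m\Lambda^2$. Otherwise $nv_3^2\ge c\bar m\Lambda^2$, because $\bar m\le4n$. With (C.5), in both cases
$$\operatorname{Bh}\ge c(\bar m\Lambda^2+nv_3^2)-C.$$

**Conclusion.** Since $|v|_M>c_0$, either $|v_3|>c_0/2$ or $|v_1|+M|v_2|>c_0/2$. In the first case $nv_3^2\ge cM$. In the second case $\Lambda\ge c/\log^2M$, because $|a|+\bar mu\ge c(|v_1|+\bar m|v_2|)$. Hence
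$$\operatorname{Bh}\ge cL-C,\qquad L=M/\log^6M+nv_3^2.$$
Clearly $L\ge c\sqrt M$. By Lemmas A.3(a) and A.5, also $\|h\|^2\le C(M^{p+2}+nv_3^2)\le CL^{p+3}$. ∎

### C.8 Proof of Lemma A.8

The whitened derivatives of $\Sigma$ with respect to $\log s$ and $\log l$ are $B$ and $\mathcal L(B)$. From $T_jw_\alpha=\sqrt{\alpha_j+1}\,w_{\alpha+e_j}$ we get $\mathcal L(B)=\sum_{\alpha,\beta}A_{\alpha\beta}w_\alpha w_\beta^\top$, where
$$A_{\alpha\alpha}=-2|\alpha|,\qquad A_{\alpha,\alpha+2e_j}=A_{\alpha+2e_j,\alpha}=\sqrt{(\alpha_j+1)(\alpha_j+2)},$$
and all other entries vanish.

By (A.5), there are integers $k\sim d_n$ with $\sum_{|\alpha|>k-2}|\alpha|\,\|w_\alpha\|^2\to0$. Let $W$ have columns $w_\alpha$ for $|\alpha|\le k$. Let $A_k$ be the corresponding block of $A$, and let $q=\binom{k+p}{p}$. Every omitted term has both indices of degree above $k-2$, so
$$\|B-WW^\top\|_F+\|\mathcal L(B)-WA_kW^\top\|_F\to0.$$

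The matrix $P=W^\top W$ satisfies $0\preceq P\preceq I_q$ and $\operatorname{tr}P=N_n-o(1)$. The hypothesis on $N_n$ gives $\operatorname{tr}(I_q-P)=o(q)$, and in particular $N_n\sim q$. For $E,E'\in\{I_q,A_k\}$, it follows that
$$|\operatorname{tr}(PEPE')-\operatorname{tr}(EE')|\le2\|E\|\,\|E'\|\operatorname{tr}(I_q-P)=o(q\|E\|\,\|E'\|).$$
Since $\|A_k\|\le Ck$, we may replace $P$ by $I_q$ in the normalized information.

Let $U$ be uniform on $\{u\in[0,\infty)^p:\sum_ju_j\le1\}$, and write $|U|=\sum_jU_j$. Then
$$\mathbb E|U|=\frac p{p+1},\qquad \mathbb E|U|^2=\frac p{p+2},\qquad \mathbb EU_j^2=\frac2{(p+1)(p+2)}.$$
Convergence of Riemann sums gives
$$\frac{\operatorname{tr}I_q}{2q}=\frac12,\qquad \frac{\operatorname{tr}A_k}{2qk}\to-\frac p{p+1},\qquad \frac{\operatorname{tr}A_k^2}{2qk^2}\to2\mathbb E|U|^2+\sum_j\mathbb EU_j^2=\frac{2p}{p+1}.$$
Since $q\sim d_n^p/p!$, the limit is $J_p$. ∎
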